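# Optimal Rates of Distributed Social Sampling Without Double Stochasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed social sampling, agents estimate the histogram of their initial opinions, and each message is one opinion drawn from the sender's current estimate. Known consistency results need weights that preserve the average at every step. We ask how fast anonymous agents, with a common clock and private randomness, can learn when this property fails. First, we consider networks with independent row-stochastic weight matrices and uniformly jointly connected means. A nonincreasing almost sure rate $\epsilon_k$ is attained by a single rule on all these networks if and only if $\sum_k\epsilon_k^2=\infty$. Given bounds on size and connectivity, the optimal order of the mean square error is $1/k$. Then we study linear rules with common coefficients and arbitrary memory, on i.i.d. networks that are doubly stochastic only in the mean. Their optimal mean square order, for the worst initial opinions, is only $k^{-1/2}$. When the column sums fluctuate nondegenerately, we find the optimal constant. It is attained by a suitably tuned rule with a vanishing anchor to the initial opinions, whose error is asymptotically normal at scale $k^{-1/4}$.

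**Index Terms:** Social sampling; random networks; anonymous agents; lower bounds; stochastic approximation; asymptotic normality.

## I. Introduction

People who discuss a subject usually voice one opinion at a time rather than a full assessment of all alternatives. Sarwate and Javidi [1] modeled this by *social sampling*: each agent keeps an estimate of the opinion histogram and transmits a random sample from it. They showed that a mass-exchanging update learns the histogram with mean square error $O(1/k)$ after $k$ steps. Liu, He and Fang [2] proved strong consistency over jointly connected random digraphs, and studied asymptotic normality over i.i.d. networks.

These results rest on a conservation law: the average of the estimates never changes. In [2], every realized weight matrix is therefore assumed to be doubly stochastic. Unit row sums are harmless, since a listener can normalize its own weights. Unit column sums mean that all speakers receive exactly the same attention at every step. This fails even when each agent polls one uniformly chosen peer. It is then natural to ask whether social sampling can still learn the histogram, and at what rate.

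Two lines of work are close to this question. The first concerns linear iterations. Gossip that preserves the average only in expectation generally has a random limit [3]. For quantized or noisy links, two-time-scale iterations restore exactness [4], and reach mean square error $O(k^{-1/2})$ [5]. To our knowledge, it was not known whether other linear iterations can improve this rate. The lower bound of [6] concerns the dependence on network size for noiseless messages.

The second line concerns anonymous computation. Deterministic broadcasting agents that do not know their out-degrees cannot compute averages [7]. Randomization gives approximate averages with short messages [8], and real-valued messages have been used for exact averaging over time-varying row-stochastic networks [9]. These algorithms choose their messages freely. In social sampling the law of the message *is* the estimate, so an agent whose estimate is exactly right can tell its listeners nothing else.

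We make three contributions.

**(i)** We construct a nonlinear rule that needs no balance and no knowledge of the network. Under uniform joint connectivity of the mean weights, it attains any prescribed nonincreasing almost sure rate that is not square summable. With known bounds on size and connectivity, it attains mean square error $O(1/k)$.

**(ii)** We prove matching converses for all anonymous rules. They hold even if the number of agents is known up to one. In contrast, with the same bounds and doubly stochastic weights, the estimates can become exact after finitely many steps.

**(iii)** For i.i.d. networks that are doubly stochastic in the mean, we prove a $k^{-1/2}$ mean square lower bound for all linear rules with common coefficients. For nondegenerate column sums it is attained, constant included, by the algorithm of [2] with a tuned, vanishing Friedkin–Johnsen term [10]. The exponents of the step sizes are those of [5]. The new results are their optimality, the constant and the limit law.

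Several ideas are borrowed. Counting by random labels is standard (compare [8]). Signaling by small perturbations of a sampling law comes from covert communication [11]. Our converses combine the duplication of anonymous agents [12], [7] with changes of measure in the manner of Kakutani [13] and Lai and Robbins [14].

Section II describes the networks and Section III defines the rules. Section IV treats general rules and Section V treats linear ones. Section VI works out an example, and Section VII concludes.

### A. Notations

We write $[N]=\{1,\dots,N\}$. The unit row vectors of $\mathbb R^M$ are $\mathbf e_1,\dots,\mathbf e_M$, and $\Delta$ is their convex hull. The $m$-th entry of $q\in\Delta$ is written $q^m$ or $q(\mathbf e_m)$. The all-ones column is $\mathbf 1$, and $\mathbf I_{[\cdot]}$ is an indicator. Norms are Euclidean for vectors and Frobenius for matrices. The letter $C$ denotes a constant independent of time.

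## II. Preliminaries

### A. Graph Theory

A *network* on $N\ge2$ agents is a sequence of independent random row-stochastic matrices $W_k=[w_{ij}^k]$, $k\ge0$, with means $\bar W_k=[\bar w_{ij}^k]$. Agent $i$ *listens to* agent $j$ when $\bar w_{ij}^k>0$. Our connectivity assumption is the following.

**A1.** There are an integer $T\ge1$ and $\tau>0$ such that, for every $k$ and every nonempty proper subset $A\subset[N]$,
$$\sum_{t=k}^{k+T-1}\ \sum_{i\in A,\,j\notin A}\bar w_{ij}^t\ge\tau .$$

The joint connectivity condition of [2] implies A1. We denote by $\mathcal C_K$ the class of networks satisfying A1 with $N,T,1/\tau\le K$.

If the $\bar W_t$ are doubly stochastic and $\mathbf 1^{\top}x=0$, then A1 gives
$$\sum_{t=k}^{k+T-1}x^{\top}(I-\bar W_t)x=\frac12\sum_{t=k}^{k+T-1}\sum_{i,j}\bar w^t_{ij}(x_i-x_j)^2\ge\frac{\tau}{2N^3}\|x\|^2. \tag{1}$$
To see this, sort the entries of $x$ and cut at the largest gap, which is at least $N^{-3/2}\|x\|$.

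In the *uniform polling network* $\mathcal P_N$, at each time every agent independently puts weight one on a uniformly chosen other agent. This network belongs to $\mathcal C_N$ and has a doubly stochastic mean.

### B. Distributed Learning of Distributions

Agent $i$ has a fixed initial opinion $X_i\in\{\mathbf e_1,\dots,\mathbf e_M\}$, where $M\ge2$. Let $X$ be the matrix with rows $X_i$. The target is $\Pi=\frac1N\mathbf 1^{\top}X$. The estimates $Q_{i,k}$ are the rows of a matrix $Q_k$, and we measure their errors by
$$\mathrm{err}_k=\max_i\|Q_{i,k}-\Pi\|,\qquad \mathcal E_k=E\|Q_k-\mathbf 1\Pi\|^2 .$$

## III. Problem Setup

### A. Algorithm Formulation

At time $k$, agent $i$ sends $Y_{i,k}$ and observes
$$R_{i,k}=\sum_jw_{ij}^kY_{j,k}.$$
It also has a private seed $U_i$. The seeds are independent and uniform on $[0,1]$. A *rule* is a sequence of Borel maps $\Phi_k$, common to all agents, which defines
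$$Q_{i,k}=\Phi_k\big(X_i,U_i,(Y_{i,t},R_{i,t})_{t<k}\big)\in\Delta .$$
We call the argument of $\Phi_k$ the agent's *view*.

Let $\mathcal F_k$ be generated by the seeds and by $W_t,Y_t$ for $t<k$. The matrix $W_k$ is independent of $\mathcal F_k$. Given $\mathcal F_k$, the variables $W_k,Y_{1,k},\dots,Y_{N,k}$ are independent, and
$$\mathbb P(Y_{i,k}=\mathbf e_m\mid\mathcal F_k)=Q_{i,k}^m .$$

A *linear rule* has the form
$$Q_k=c^0_kX+\sum_{t<k}\big(c^1_{k,t}Y_t+c^2_{k,t}W_tY_t\big), \tag{2}$$
with deterministic real coefficients whose sum is one for each $k$. It is an *averaging rule* if all coefficients are nonnegative.

Negative coefficients may take an estimate outside $\Delta$. For linear rules only, we allow this, and let the agent then send $Y_{i,k}=Q_{i,k}$, so that messages stay unbiased. This convention enlarges the class covered by our lower bound. The linear rules that we construct use it only finitely often, almost surely. The uncensored algorithm of [2] with common coefficients has the form (2).

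We solve two problems: *i)* find the rates attainable by general rules without double stochasticity; *ii)* find the best performance of linear rules.

## IV. Consistency and Convergence Rates

We begin with a rule that meets a prescribed rate.

**A2.** The sequence $\epsilon_k\in(0,1]$ is nonincreasing, and $S_k=\sum_{t<k}\epsilon_t^2\to\infty$.

The rule runs in stages $r=1,2,\dots$. Stage $r$ has parameters $n=2^r$ and $\ell=\ell_r$, where $\ell_r\ge2$ is a nondecreasing integer sequence. Each agent keeps a guess $\theta_i\in\Delta$, initially $X_i$. A stage has two steps, whose schedule is deterministic.

**Step 1 (agreement).** All agents start unalarmed. There are $\ell$ rounds, each made of $M$ blocks of $n\ell^7$ time steps.

- In block $m$ of a round, an alarmed agent uses $Q_{i,t}=\mathbf e_m$, and an unalarmed agent uses $Q_{i,t}=\theta_i$.
- At the end of the round, agent $i$ becomes alarmed if, for some $m$, the average of $R^m_{i,t}$ over block $m$ exceeds $\theta_i^m+\ell^{-3}$. An alarmed agent stays alarmed.

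After the last round, alarmed agents reset $\theta_i$ to the uniform distribution.

**Step 2 (counting).** Let $m_i$ be the first index minimizing $\theta_i^m$. The agents conduct $n$ censuses. In each census, every agent draws a fresh uniform label in $[\ell]$, and one query is run for each pair $(u,m)\in[\ell]\times[M]$. A query has $\ell$ consecutive blocks. Each block ends as soon as its weight $J=\sum_t\epsilon_t^2$ reaches $\ell^3$.

- At the start of the query, the active agents are those with label $u$ and opinion $\mathbf e_m$.
- An inactive agent uses $Q_{i,t}=\theta_i$. An active agent uses $Q_{i,t}=\theta_i+\frac{\epsilon_t}{2}(\mathbf e_{m_i}-\theta_i)$.
- At the end of a block, agent $i$ becomes active for the rest of the query if $\sum_t\epsilon_t(R_{i,t}^{m_i}-\theta_i^{m_i})>J/\ell$.

An agent records $(u,m)$ if it is active when the query ends. Its outcome of the census is the normalized histogram of the opinions in its recorded pairs. After the $n$ censuses, it sets $\theta_i$ to its most frequent outcome, breaking ties lexicographically.

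Every agent records its own pair, so outcomes are well defined. All entries of the guesses are fractions with denominator at most $M\ell$.

**Lemma 4.1.** *Assume A1 and put $\gamma=\tau/(2NT)$. Let $u_t\in[0,1]$ be nonincreasing on a time interval, with $\sum_tu_t\ge2T$. Every nonempty proper subset $A\subset[N]$ contains an agent $i$ with*
$$\sum_tu_t\sum_{j\notin A}\bar w_{ij}^t\ge\gamma\sum_tu_t .$$

*Proof.* See Appendix A. ∎

Put $f_k=\mathbb P(\mathrm{err}_t>\epsilon_t\text{ for some }t\ge k)$.

**Theorem 4.1 (Consistency without balance).** *Assume A2.*

*(a) Let $\psi$ be nondecreasing and unbounded, with $\psi(s)=o(s)$. One can choose $(\ell_r)$ so that, for every network satisfying A1 and every $X$, we have $f_k\le e^{-\psi(S_k)}$ for all large $k$.*

*(b) For each $K$ there are $\ell$ and $c>0$, depending only on $K$ and $M$, such that $\ell_r\equiv\ell$ gives $f_k\le e^{-cS_k}$ for all large $k$, for every network in $\mathcal C_K$ and every $X$.*

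*Proof.* In this proof, the past includes only the labels drawn so far. The conditional mean of $R_{i,t}$ is $\sum_j\bar w_{ij}^tQ_{j,t}$. We use the Azuma–Hoeffding bound $2\exp(-2x^2/\sum_tc_t^2)$ for a deviation $x$ of a sum of martingale differences whose conditional ranges have lengths $c_t$.

Consider a stage in which
$$\ell\ge N,\quad \ell^3\ge2T,\quad \gamma\ell>2M^2,\quad 2NM\ell\le e^{\ell},\quad \frac{N^2}{\ell}+2NM\ell^2e^{-2\ell}\le\frac1{100}. \tag{3}$$
These inequalities hold for all large $\ell$, uniformly over $\mathcal C_K$.

Call Step 1 successful if every tested average is within $\ell^{-3}$ of the corresponding average of conditional means. Its failure probability is at most $2NM\ell e^{-2n\ell}\le e^{-n}$.

Suppose that it succeeds. If the guesses agree and nobody is alarmed, nobody becomes alarmed. In any other state with an unalarmed agent, there is an $m$ for which the values $Q^m_{j,t}$ used in block $m$ are not all equal. Indeed, with no alarms we take a coordinate in which two guesses differ. Otherwise we take a coordinate in which some unalarmed guess is less than one.

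Let $A$ be the set of agents with the smallest of these values. They are unalarmed, and every other value is larger by at least $(M\ell)^{-2}$. By Lemma 4.1 with $u_t=1$, some $i\in A$ has average conditional mean at least
$$\theta_i^m+\gamma(M\ell)^{-2}>\theta_i^m+2\ell^{-3}.$$
This agent becomes alarmed. Hence everyone is alarmed within $N$ rounds. In either case Step 1 ends with a common guess $\theta$.

Now consider a census with common guess $\theta$. Call it successful if the labels are distinct and every tested sum is within $J/\ell$ of the corresponding sum of conditional means. Given any past, its failure probability is at most $1/100$, by $J\ge\ell^3$ and (3).

In a successful census, a query that starts with no active agent ends with none. Suppose instead that both active and inactive agents are present. Since $\min_m\theta^m\le1/2$, each active agent raises the tested coordinate by at least $\epsilon_t/4$. Lemma 4.1 with $u_t=\epsilon_t^2$ gives an inactive agent whose sum of conditional means is at least $\gamma J/4>2J/\ell$. That agent becomes active, and so everyone is active after $\ell$ blocks. Thus every agent records exactly the $N$ pairs that are present, and its outcome is $\Pi$.

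The probability that at least $n/2$ censuses fail is at most $2^n100^{-n/2}\le e^{-n}$. Therefore, with probability at least $1-2e^{-n}$, Step 1 succeeds and the stage ends with all guesses equal to $\Pi$. If such a stage also starts with all guesses equal to $\Pi$, it contains no alarm, and $\mathrm{err}_t\le\epsilon_t$ throughout it.

Each of the two steps adds at most $Mn\ell^8$ to $S_k$. Suppose that (3) holds in all late stages. For $k$ in stage $r$ with $r$ large, we obtain
$$S_k\le4M2^r\ell_r^8,\qquad f_k\le\sum_{s\ge r-1}2e^{-2^s}\le e^{-2^{r-2}} .$$
For (b), take a constant $\ell$ satisfying (3) on $\mathcal C_K$, and $c=1/(16M\ell^8)$. For (a), let $\ell_r\to\infty$ so slowly that $\psi(4M2^r\ell_r^8)\le2^{r-2}$ eventually. This is possible because $\psi(s)=o(s)$. ∎

For the converses we need the following conditions.

**A1′.** The matrices $W_k$ are i.i.d., and their mean $\bar W$ is irreducible.

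**A3.** Every opinion is present, that is, $\Pi_{\min}=\min_m\Pi^m>0$.

Let $\nu$ be the measure under which seeds and weights have their usual laws, while all messages are independent of them and i.i.d. with law $\Pi$. The estimates are still computed by the rule. Define
$$Z_{i,k}=\prod_{t<k}\frac{Q_{i,t}(Y_{i,t})}{\Pi(Y_{i,t})},\qquad V_{i,k}=\sum_{t<k}\sum_m\frac{(Q_{i,t}^m-\Pi^m)^2}{\Pi^m}.$$
Both are functions of the view of agent $i$. For $A\subset[N]$, put $Z_{A,k}=\prod_{i\in A}Z_{i,k}$ and $V_{A,k}=\sum_{i\in A}V_{i,k}$.

**Lemma 4.2.** *Under A3, the density of $\mathbb P$ with respect to $\nu$ on $\mathcal F_k$ is $Z_{[N],k}$. Under $\mathbb P$, the processes $Z_{A,k}e^{-V_{A,k}}$ and $1/Z_{i,k}$ are nonnegative supermartingales starting at one.*

*Proof.* See Appendix A. ∎

We will compare the network with one that has an extra agent, and mark the objects of the larger network by primes. There, $\nu'$, $Z_{i,k}$ and $V_{i,k}$ are still defined with the *original* histogram $\Pi$. The density formula remains valid.

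**Theorem 4.2 (Almost sure converse).** *Assume A3, and let $X'$ be obtained from $X$ by adding an agent with opinion $X_1$. Suppose that a rule gives $Q_{i,k}\to\Pi'$ almost surely on $(\mathcal P_{N+1},X')$. Then, on $(\mathcal P_N,X)$,*
$$\sum_k\|Q_k-\mathbf 1\Pi\|^2=\infty\quad\text{a.s.}$$

*Proof.* Suppose that the sum is finite with positive probability. Nonnegative supermartingales are almost surely bounded. By Lemma 4.2, there is therefore a constant $C$ such that the events
$$\Omega_i=\{V_{i,k}\le C\text{ and }C^{-1}\le Z_{i,k}\le C\text{ for all }k\}$$
satisfy $\mathbb P(\bigcap_i\Omega_i)>0$. This intersection is a decreasing limit of finite-time events on which the density lies in $[C^{-N},C^N]$. Hence $\nu(\bigcap_i\Omega_i)>0$.

Under both $\nu$ and $\nu'$, given $\mathcal F_k$, the future pairs $(Y_{i,t},R_{i,t})$ of any one agent are i.i.d. with law $\Pi\otimes\Pi$. So in both networks the conditional probability of $\Omega_i$ given $\mathcal F_k$ is the same function $\varphi_k$ of the agent's view.

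By Lévy's zero–one law, there is a $k$ such that, with positive $\nu$-probability, $\varphi_k>N/(N+1)$ for all $N$ agents. There are finitely many histories of messages and polls before time $k$. We can therefore fix one history, and sets $\mathcal U_i$ of positive measure, such that this inequality holds on that history whenever $U_i\in\mathcal U_i$.

In $\mathcal P_{N+1}$, consider the following event. The first $N$ agents follow the fixed history and have seeds in $\mathcal U_i$. Agent $N+1$ has its seed in $\mathcal U_1$, and before time $k$ it sends the same messages and polls the same agents as agent 1. This event has positive $\nu'$-probability.

On it, each of the $N+1$ events $\Omega_i$ has conditional failure probability less than $1/(N+1)$. Thus $\nu'(\bigcap_i\Omega_i)>0$, and the lower bound on the density gives $\mathbb P'(\bigcap_i\Omega_i)>0$. But on this intersection all estimates converge to $\Pi$, whereas $\Pi'=(N\Pi+X_1)/(N+1)\ne\Pi$. ∎

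**Theorem 4.3 (Mean square converse).** *Assume A1′ and A3, and suppose that at least two other agents listen to some agent $j$. There is a network on $N+1$ agents satisfying A1′, with initial opinions $X'$, such that for every rule and every $\alpha>0$,*
$$\mathcal E_k'=O(k^{-\alpha})\quad\Longrightarrow\quad\limsup_{k\to\infty}k\,\mathcal E_k\ge\frac{\alpha\,\Pi_{\min}}4 .$$
*The larger network is deterministic if the original one is.*

*Proof.* Partition $[N]\setminus\{j\}$ into sets $A$ and $B$, each containing a listener of $j$. Add an agent $j'$ with the same opinion and the same row of weights as $j$. In the rows of $B\cup\{j'\}$, move the weight on $j$ to $j'$.

Every path in the old mean graph lifts to the new one. Hence each agent can reach all of $A\cup B$, and through these sets both $j$ and $j'$. So A1′ holds. Also $d=\|\Pi'-\Pi\|>0$.

Suppose that the conclusion fails. Then for some $\beta\in(0,\alpha/4)$ we have $EV_{[N],k}\le\beta\log k$ for all large $k$. Put $\Lambda=8k^{2\beta}$ and
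$$F_A=Z_{A,k}\mathbf I_{[Z_{A,k}\le\Lambda]},\qquad F_B=Z_{B,k}\mathbf I_{[Z_{B,k}\le\Lambda]},\qquad F_j=Z_{j,k}\mathbf I_{[\|Q_{j,k}-\Pi\|\le d/2]}.$$
By Markov's inequality, $V_{[N],k}\le2\beta\log k$ with probability at least $1/2$. By Lemma 4.2, each of $Z_{A,k}$ and $Z_{B,k}$ exceeds $8e^{V_{[N],k}}$ with probability at most $1/8$. Since $\mathcal E_k\to0$, the indicator in $F_j$ vanishes with probability at most $1/8$ for large $k$. The density formula now gives
$$E_\nu[F_AF_BF_j]\ge1/8 .$$

Let $\eta$ and $\eta'$ consist of the seed and messages of $j$ and $j'$, respectively. Let $\omega$ consist of the original weights and all other seeds and messages. Under $\nu'$ these three objects are independent, and $\eta,\eta'$ have the same law. The agents of $A\cup\{j\}$ have the views that $(\omega,\eta)$ produces in the old network. The agents of $B\cup\{j'\}$ have the views that $(\omega,\eta')$ produces. Therefore
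$$\begin{aligned}
\mathbb P'\big(\|Q_{j,k}-\Pi\|\le d/2\big)&\ge E_\omega\big[E_\eta(F_AF_j)\,E_\eta(F_BF_j)\big]\\
&\ge\Lambda^{-2}E_\omega\big[(E_\eta F_AF_BF_j)^2\big]\ \ge\ \frac{1}{64\Lambda^2}.
\end{aligned}$$
The second inequality uses $F_A,F_B\le\Lambda$, and the third is Jensen's inequality. On this event $\|Q_{j,k}-\Pi'\|\ge d/2$. Hence $\mathcal E'_k$ is at least a positive constant times $k^{-4\beta}$, which contradicts $\mathcal E'_k=O(k^{-\alpha})$. ∎

**Corollary 1 (Optimal rates).** *Let $K\ge M+2$. In each statement the rule must work for every $X$.*

*(a) Let $\epsilon_k\in(0,1]$ be nonincreasing. Some rule has $\mathrm{err}_k=O(\epsilon_k)$ almost surely on all networks satisfying A1 if and only if $\sum_k\epsilon_k^2=\infty$. The same criterion holds for $\mathcal C_K$, and for its subclass with doubly stochastic means.*

*(b) Some rule has $\mathcal E_k=O(1/k)$ on all of $\mathcal C_K$. No rule has $\mathcal E_k=o(1/k)$ on all of $\mathcal C_K$.*

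*(c) For any positive sequence $g_k\to\infty$, some rule has $\mathcal E_k=O(g_k/k)$ on all networks satisfying A1.*

*Proof.* Part (a) follows from Theorem 4.1(a) and from Theorem 4.2 with $N=M$. The negative half of (b) follows from Theorem 4.3 applied to $\mathcal P_{M+1}$. The larger network has nonzero mean weights $1/M$, so it lies in $\mathcal C_K$.

For the upper bounds, use $\mathcal E_k\le N\epsilon_k^2+2Nf_k$. In (b), take $\epsilon_k^2=\min\{1,2/(c(k+1))\}$, which gives $f_k=O(k^{-2})$. In (c), take $\epsilon_k^2=\min\{1,\min_{t\le k}g_t/(t+1)\}$. Then $k\epsilon_k^2\to\infty$, so $S_k/\log k\to\infty$. Thus $\psi(s)=\log(1+\max\{k:S_k\le s\})$ is $o(s)$, and it gives $f_k\le1/k$ eventually. ∎

For example, the almost sure rate $(k\log k)^{-1/2}$ is attainable and $k^{-1/2}/\log k$ is not. The next result shows that on $\mathcal C_K$ this barrier is due to the loss of double stochasticity.

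**Proposition 4.1.** *For each $K$ there is a rule with the following property. On every network in $\mathcal C_K$ whose matrices are almost surely doubly stochastic, and for every $X$, almost surely $Q_k=\mathbf 1\Pi$ for all large $k$.*

*Proof.* See Appendix B. ∎

**Remark 4.1.** In [2], messages may be drawn from a corrected distribution $P_k$ with $\|P_k-Q_k\|=O(\delta_k)$ and $\sum_k\delta_k^2<\infty$. Such a correction does not avoid Theorem 4.2, because the theorem applies to $P_k$ and the difference is square summable.

## V. Asymptotic Normality and Optimality of Linear Rules

Put $\xi_t=Y_t-Q_t$. Given $\mathcal F_t$, its rows are bounded, independent and centered. Row $i$ has covariance $\mathrm{diag}(Q_{i,t})-Q_{i,t}^{\top}Q_{i,t}$ if $Q_{i,t}\in\Delta$, and is zero otherwise.

**Lemma 5.1.** *For every linear rule there are deterministic scalars $p_{k,t},q_{k,t}$ such that*
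$$Q_k=X+\sum_{t<k}\big(p_{k,t}\,\xi_t+q_{k,t}(W_t-I)Y_t\big). \tag{4}$$
*For an averaging rule, $p_{k,t}\ge q_{k,t}\ge0$.*

*Proof.* See Appendix A. ∎

Under A1′, let $\pi$ be the stationary row vector of $\bar W$. Equation (4) gives $\pi EQ_k=\pi X$. So a linear rule can have $\mathcal E_k\to0$ for every $X$ only if $\pi$ is uniform. We therefore assume the following.

**A4.** The mean $\bar W$ is doubly stochastic.

Let $L=I-\bar W$. By (1), there is $\mu>0$ with $\langle z,Lz\rangle\ge\mu\|z\|^2$ for all matrices $z$ with zero column sums. Hence $L$ is invertible on these matrices, and there is a unique $N\times M$ matrix $h$ with
$$Lh=X-\mathbf 1\Pi,\qquad\mathbf 1^{\top}h=0 .$$
The fluctuations of the column sums and of the samples are described by
$$s_k=\mathbf 1^{\top}(W_k-I),\qquad\Gamma=E[s_k^{\top}s_k],\qquad\rho=\frac{\operatorname{tr}\Gamma}N,$$
$$\Sigma=\mathrm{diag}(\Pi)-\Pi^{\top}\Pi,\qquad\sigma^2=\operatorname{tr}\Sigma .$$
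We have $Es_k=0$ and $s_k\mathbf 1=0$. Moreover, $\rho=0$ exactly when $W_k$ is almost surely doubly stochastic. Let $H$ be the orthogonal projection onto the range of $\Gamma$. The column sums are *nondegenerate* if $\Gamma$ has rank $N-1$, in which case $Hh=h$.

Finally, split the error into its average and its disagreement:
$$\zeta_k=\tfrac1N\mathbf 1^{\top}Q_k-\Pi,\qquad D_k=Q_k-\mathbf 1(\Pi+\zeta_k),\qquad\mathcal E_k=E\|D_k\|^2+NE\|\zeta_k\|^2. \tag{5}$$

**Theorem 5.1 (Lower bound for linear rules).** *Under A1′, A3 and A4, every linear rule satisfies*
$$\limsup_{k\to\infty}\sqrt k\,\mathcal E_k\ge\sigma\sqrt{2\rho}\,\|Hh\| .$$
*For averaging rules, $\rho$ may be replaced by $1+\rho$.*

*Proof.* We may assume that $Hh\ne0$ and that the upper limit is finite, so that $\mathcal E_k\to0$. Put $d_t=ED_t$. Taking expectations in (4) gives $E\zeta_k=0$ and
$$\sum_{t<k}q_{k,t}d_t=h-L^{-1}d_k\longrightarrow h. \tag{6}$$

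Summing the rows of (4) gives $N\zeta_k=\sum_{t<k}(p_{k,t}\mathbf 1^{\top}\xi_t+q_{k,t}s_tY_t)$. All terms in this sum are orthogonal in $L^2$, since $s_t$ is centered and independent of $(\mathcal F_t,Y_t)$. Hence
$$NE\|\zeta_k\|^2=\sum_{t<k}\big(p_{k,t}^2u_t+q_{k,t}^2v_t\big), \tag{7}$$
where
$$u_t=\frac1N\sum_iE\|\xi_{i,t}\|^2,\qquad v_t=\frac1N\Big(E\operatorname{tr}(D_t^{\top}\Gamma D_t)+\sum_i\Gamma_{ii}E\|\xi_{i,t}\|^2\Big).$$
By A3 and $\mathcal E_t\to0$, we have $u_t\to\sigma^2$ and $v_t\to\rho\sigma^2$.

We next show that early times do not help. Since $v_t\ge\frac1N\operatorname{tr}(d_t^{\top}\Gamma d_t)$, we have $v_t>0$ whenever $Hd_t\ne0$. Also $q_{k,t}^2v_t\le\mathcal E_k\to0$. Thus $q_{k,t}Hd_t\to0$ as $k\to\infty$, for each fixed $t$.

Put $B_k=\sum_{t<k}\|d_t\|^2$. Apply $H$ to (6), discard the terms with $t<t_0$, and use the Cauchy–Schwarz inequality. For every fixed $t_0$ this gives
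$$\liminf_{k\to\infty}\ B_k\sum_{t_0\le t<k}q_{k,t}^2\ge\|Hh\|^2. \tag{8}$$
Let $v=\rho$ in general. For an averaging rule, where $p_{k,t}^2\ge q_{k,t}^2$, let $v=1+\rho$. Fix $0<\kappa<\sigma\sqrt v\,\|Hh\|$ and take $t_0$ large. Then (5), (7) and (8) imply, for all large $k$,
$$\mathcal E_k\ge B_{k+1}-B_k+\frac{\kappa^2}{B_k}. \tag{9}$$

Take any $c>\limsup\sqrt k\,\mathcal E_k$, and put $y=\limsup B_k/\sqrt k$. By (9), $\kappa^2/c\le y\le2c$ and
$$\limsup_{k\to\infty}\sqrt k\,(B_{k+1}-B_k)\le c-\kappa^2/y .$$
Summation gives $y\le2(c-\kappa^2/y)$. Therefore $c\ge y/2+\kappa^2/y\ge\sqrt2\,\kappa$, which proves the theorem. ∎

To attain the bound, add to the algorithm of [2] a vanishing pull toward the initial opinions:
$$Q_{k+1}=\big(1-\beta_k-(1-b)\delta_k\big)Q_k-b\delta_kY_k+\delta_kW_kY_k+\beta_kX,\qquad Q_0=X. \tag{10}$$
Here $b\in[0,1]$, $a>0$, and
$$\delta_k=\frac a{(k+k_0)^{3/4}},\qquad\beta_k=\frac1{2(k+k_0)},$$
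with $k_0\ge1$ so large that $\delta_0+\beta_0\le1$. Unrolling (10) shows that it is a linear rule. For $b=0$ it is an averaging rule.

**Theorem 5.2 (Asymptotic normality).** *Assume A1′, A3 and A4, and put $v=\rho+(1-b)^2$. The rule (10) satisfies $Q_k\to\mathbf 1\Pi$ almost surely, and*
$$k^{1/4}(Q_k-\mathbf 1\Pi)\xrightarrow{\ d\ }\frac h{2a}+\mathbf 1G,\qquad G\sim\mathcal N\Big(0,\frac{2a^2v}N\Sigma\Big),$$
$$\lim_{k\to\infty}\sqrt k\,\mathcal E_k=\frac{\|h\|^2}{4a^2}+2a^2v\sigma^2 . \tag{11}$$

*Proof.* Write (10) as
$$Q_{k+1}=Q_k-\delta_kLQ_k+\beta_k(X-Q_k)+\delta_kn_k,\qquad n_k=(W_k-\bar W)D_k+(W_k-bI)\xi_k .$$
The $n_k$ are martingale differences with $\|n_k\|\le C(1+\|D_k\|)$. Let $\bar n_k=\frac1N\mathbf 1^{\top}n_k$.

We first treat the disagreement. Put $r_k=\beta_k/\delta_k$ and $\Xi_k=D_k-r_kh$. Since $X-\mathbf 1\Pi=Lh$,
$$\Xi_{k+1}=\big((1-\beta_k)I-\delta_kL\big)\Xi_k+\big((1-\beta_k)r_k-r_{k+1}\big)h+\delta_k(n_k-\mathbf 1\bar n_k).$$
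The middle term is $O(k^{-5/4})$, and its square divided by $\delta_k$ is $o(\delta_k^2)$. Expanding the square and using Young's inequality gives, for large $k$,
$$E\big[\|\Xi_{k+1}\|^2\mid\mathcal F_k\big]\le(1-\mu\delta_k)\|\Xi_k\|^2+C\delta_k^2. \tag{12}$$
Since $\delta_k-\delta_{k+1}=o(\delta_k^2)$, induction yields $E\|\Xi_k\|^2=O(\delta_k)$. Consequently $k^{1/4}D_k\to h/(2a)$ in $L^2$.

The average satisfies $\zeta_{k+1}=(1-\beta_k)\zeta_k+\delta_k\bar n_k$ and $\zeta_0=0$. Thus
$$\zeta_k=\sum_{t<k}\omega_{k,t}\bar n_t,\qquad\omega_{k,t}=\delta_t\prod_{t<u<k}(1-\beta_u).$$
As $t\to\infty$ we have $\omega_{k,t}\sim at^{-1/4}k^{-1/2}$, uniformly in $k>t$. For fixed $t$ we have $\omega_{k,t}=O(k^{-1/2})$. Hence
$$\sqrt k\sum_{t<k}\omega_{k,t}^2\to2a^2,\qquad k^{1/4}\max_{t<k}\omega_{k,t}\to0. \tag{13}$$
In particular $E\|\zeta_k\|^2\to0$.

By (12) and the recursion for $\zeta_k$, the conditional expected increment of $\|\Xi_k\|^2+\|\zeta_k\|^2$ is at most $C\delta_k^2$ for large $k$. This bound is summable, so the process converges almost surely by the supermartingale convergence theorem. Its mean tends to zero, and therefore $Q_k\to\mathbf 1\Pi$ almost surely.

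Finally,
$$\bar n_t=\tfrac1Ns_tD_t+\tfrac1N\big(s_t+(1-b)\mathbf 1^{\top}\big)\xi_t .$$
Both terms are martingale differences. The first tends to zero in $L^2$, so by (13) it contributes $o(k^{-1/4})$ to $\zeta_k$ in $L^2$. The second is bounded, and its conditional covariance converges almost surely to $v\Sigma/N$.

After multiplication by $k^{1/4}\omega_{k,t}$, the second terms form a martingale difference array whose entries tend uniformly to zero. Their total conditional covariance tends to $2a^2v\Sigma/N$. The martingale central limit theorem [15, Corollary 3.1] gives $k^{1/4}\zeta_k\to G$ in distribution. Bounded convergence gives $\sqrt k\,NE\|\zeta_k\|^2\to2a^2v\sigma^2$, and (11) follows from (5). ∎

**Corollary 2 (Optimal linear rules).** *Assume A1′, A3 and A4, and let the column sums be nondegenerate. Then*
$$\min_{\text{linear rules}}\ \limsup_{k\to\infty}\sqrt k\,\mathcal E_k=\sigma\sqrt{2\rho}\,\|h\|,\qquad\min_{\text{averaging rules}}\ \limsup_{k\to\infty}\sqrt k\,\mathcal E_k=\sigma\sqrt{2(1+\rho)}\,\|h\| .$$
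*The minima are attained by (10) with $b=1$ and $b=0$, respectively, and $a^4=\|h\|^2/(8v\sigma^2)$.*

*Proof.* Minimize (11) over $a$ and apply Theorem 5.1. ∎

**Remark 5.1.** The best gain $a$ depends on the instance, but every $a>0$ gives the order $k^{-1/2}$. The lower bound also covers rules tuned to the instance.

Nondegeneracy is not needed for the worst-case order. Let $\rho>0$ and $N\ge M$, and let agent $i$ be the only holder of the first opinion. As $i$ varies, the first columns of the corresponding matrices $h$ span $\mathbf 1^\perp$. So $Hh\ne0$ for some $X$ satisfying A3.

**Remark 5.2.** If $\rho=0$, take instead $b=1$, $\beta_k=0$ and $\delta_k=2/(\mu(k+1))$. Then $\zeta_k\equiv0$, and (12) holds for $D_k$, which gives the familiar order $1/k$. Thus an arbitrarily small fluctuation of the column sums slows the best linear rule from $O(1/k)$ to $k^{-1/2}$. Inequality (9) gives the reason. The agents can exchange their initial opinions only through their disagreement, and a small disagreement must be amplified together with the noise in the column sums.

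## VI. Numerical Example

The constants for uniform polling can be computed in closed form. For $\mathcal P_N$ with $N\ge3$, independence of the rows gives
$$\Gamma=I-\bar W^{\top}\bar W=\Big(1-\frac1{(N-1)^2}\Big)\Big(I-\frac1N\mathbf 1\mathbf 1^{\top}\Big),\qquad\rho=\frac{N-2}{N-1}.$$
So the column sums are nondegenerate. Also $h=\frac{N-1}N(X-\mathbf 1\Pi)$ and $\|h\|=\sigma(N-1)/\sqrt N$. The two constants of Corollary 2 are
$$\sigma^2\sqrt{\frac{2(N-1)(N-2)}N}\qquad\text{and}\qquad\sigma^2\sqrt{\frac{2(N-1)(2N-3)}N}.$$
The optimal gain satisfies $a^4=(N-1)^2/(8Nv)$. It does not depend on $X$, so one rule is optimal for all opinions satisfying A3.

Take $N=50$ and $\Pi=(0.2,0.3,0.4,0.1)$, the size and proportions used in [2]. The best linear rule has $a\approx1.57$ and $\sqrt k\,\mathcal E_k\to6.79$, to two decimals. The best averaging rule has $a\approx1.32$ and $\sqrt k\,\mathcal E_k\to9.65$. On the same network, the nonlinear rule of Corollary 1(b) has $\mathcal E_k=O(1/k)$.

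## VII. Conclusions

Social sampling can learn the opinion histogram without double stochasticity. On networks satisfying A1, the attainable nonincreasing almost sure rates are exactly those that are not square summable. On i.i.d. networks, linear rules with common coefficients need a doubly stochastic mean. When the column sums fluctuate, their best worst-case mean square order is $k^{-1/2}$.

The nonlinear rule has large constants, and we do not propose it as a practical algorithm. Three questions remain open here:

- whether the factor $g_k$ in Corollary 1(c) can be removed;
- whether mean square error $o(1/k)$ is possible when the mean is known to be doubly stochastic;
- what the optimal linear constant is for degenerate column sums.

## Appendix A. Proofs of the Lemmas

*Lemma 4.1.* Split the interval into consecutive windows $I_1,\dots,I_q$ of length $T$, and a shorter, possibly empty, remainder $I_{q+1}$. By A1 and monotonicity, for $l\le q$,
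$$\sum_{t\in I_l}u_t\sum_{i\in A,\,j\notin A}\bar w^t_{ij}\ge\tau\min_{t\in I_l}u_t\ge\frac\tau T\sum_{t\in I_{l+1}}u_t .$$
The total is at least $\frac\tau T(\sum_tu_t-T)\ge\frac\tau{2T}\sum_tu_t$. Some $i\in A$ contributes at least a fraction $1/N$ of it. ∎

*Lemma 4.2.* Seeds and weights have the same laws under both measures. Multiplying the ratios of the conditional message probabilities gives the density. Under $\mathbb P$,
$$E\Big[\frac{Q_{i,t}(Y_{i,t})}{\Pi(Y_{i,t})}\Bigm|\mathcal F_t\Big]=1+V_{i,t+1}-V_{i,t},\qquad E\Big[\frac{\Pi(Y_{i,t})}{Q_{i,t}(Y_{i,t})}\Bigm|\mathcal F_t\Big]=\sum_{m:\,Q^m_{i,t}>0}\Pi^m\le1 .$$
The supermartingale claims follow from $1+x\le e^x$ and the conditional independence of the messages. ∎

*Lemma 5.1.* Put $c_{k,t}=c^1_{k,t}+c^2_{k,t}$, and write (2) as
$$Q_k=c_k^0X+\sum_{t<k}\big(c_{k,t}(Q_t+\xi_t)+c^2_{k,t}(W_t-I)Y_t\big).$$
Substitute (4) for the earlier estimates. Since $c_k^0+\sum_tc_{k,t}=1$, we obtain (4) at time $k$, with
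$$p_{k,t}=c_{k,t}+\sum_{t<u<k}c_{k,u}p_{u,t},\qquad q_{k,t}=c^2_{k,t}+\sum_{t<u<k}c_{k,u}q_{u,t}.$$
For nonnegative coefficients, $p_{k,t}\ge q_{k,t}\ge0$ follows by induction. ∎

## Appendix B. Proof of Proposition 4.1

Let $\Theta$ be the set of histograms of populations of at most $K$ agents. Distinct elements of $\Theta$ are at distance at least $K^{-2}$. Each agent keeps a vector $z_i$, initially $X_i$.

At the start of stage $r$, agent $i$ lets $\theta_i$ be an element of $\Theta$ nearest to $z_i$. It starts Step 1 alarmed if $\|z_i-\theta_i\|>K^{-2}/3$. Step 1 uses a constant $\ell\ge K$ satisfying (3) on $\mathcal C_K$. By the proof of Theorem 4.1, with probability at least $1-e^{-2^r}$, either the guesses agree and nobody is ever alarmed, or everybody ends alarmed.

Replace Step 2 by $n'$ updates
$$z_i\leftarrow z_i+\delta(R_{i,t}-Y_{i,t}).$$
During these updates an unalarmed agent uses $Q_{i,t}=\theta_i$. An alarmed agent uses the Euclidean projection onto $\Delta$ of $u+\kappa(z_i-u)$, where $u$ is the uniform distribution. Double stochasticity keeps the average of the $z_i$ equal to $\Pi$, whatever happened in Step 1.

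The entries of each $z_i$ sum to one, and the parameters of earlier stages give a deterministic bound on $\|z_i\|$. So we can choose $\kappa>0$ such that $u+\kappa(z_i-u)\in\Delta$ at the start of the step. Put $\delta=s/(\kappa n')$, where $s\le n'$ will be chosen below.

If nobody is alarmed and the guesses agree, the updates are martingale differences. The total displacement is then $O(\delta\sqrt{n'})$ in $L^2$, which tends to zero as $n'\to\infty$.

If everybody is alarmed, consider the noise-free recursion
$$z\leftarrow\Big(I-\frac s{n'}(I-\bar W_t)\Big)z .$$
Its rows stay in their initial convex hull, so the projection is inactive along it. By (1), it multiplies $\|z-\mathbf 1\Pi\|$ by at most $\exp(-\tau s/(2N^3T))+o(1)$ as $n'\to\infty$. The true recursion has a drift with Lipschitz constant $Cs/n'$. By the inequalities of Doob and Gronwall, the two recursions differ by $O(e^{Cs}\delta\sqrt{n'})$ in $L^2$.

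These bounds are uniform over the class. Choose first $s$ and then $n'$ large. With probability at least $1-2^{-r}$, each $z_i$ then moves by at most $2^{-r}$ in the first case, and ends within $2^{-r}$ of $\Pi$ in the second. By the Borel–Cantelli lemma, both steps behave as described in all late stages.

After a late stage $r$ with an alarm, all $z_i$ are within $2^{1-r}<K^{-2}/3$ of $\Pi$ at the start of every later stage. No further alarm occurs, so there are only finitely many alarms. In a late stage without an alarm, the $z_i$, and hence their average $\Pi$, are within $K^{-2}/3$ of the common guess. That guess must be $\Pi$, and $Q_k=\mathbf 1\Pi$ throughout the stage. ∎
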